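# Collaborative Routing and Combinatorial Bandits with a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents who repeatedly choose a route in a network, or more generally a set of at most $L$ out of $d$ items, while an adaptive adversary sets the losses. An unknown coalition containing an $\alpha$ fraction of the agents is honest, and its members face the same expected losses. All other agents are Byzantine and may form the majority. Awerbuch and Kleinberg showed how such a coalition can share exploration when there are about as many agents as actions. They left open structured decisions such as routing, where the number of actions is exponential in $L$.

We give an algorithm under which every member of the coalition has regret $\tilde O\big(\alpha^{-1}L\sqrt{(1+d/n)T}\big)$ over $T$ rounds, with high probability. The bound holds for every action set under semi-bandit feedback, and for paths in a directed acyclic graph when only the end-to-end loss is observed.

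For constant $\alpha<1$ and $n\ge d$, the regret is $\tilde O(L\sqrt T)$, so it depends only logarithmically on the size of the network. We prove that this is optimal up to logarithmic factors under both kinds of feedback.

## 1 Introduction

A learner who observes only the consequences of its own decisions pays for exploration in proportion to the size of the problem. A community can divide this cost, but only if its members can use reports from strangers, some of whom have different tastes and some of whom lie.

Awerbuch and Kleinberg [1] formalized this as *competitive collaborative learning*. For adversarial multi-armed bandits, they showed that the regret per honest agent can be made polylogarithmic in the number of arms, provided that the number of honest agents is comparable to the number of arms. Among the extensions they left open is the case of structured decisions, with the selection of routing paths as the example. We resolve this problem for agents who share an action set.

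### 1.1 Model overview

There are $d$ items, and an action is an admissible set of at most $L$ of them. In each round, the agents write on a public board and then each plays an action. Under *semi-bandit feedback*, an agent sees the loss of each item it used. Under *end-to-end feedback*, actions are paths and an agent sees only the total loss of its path. We seek a guarantee for every member of an unknown coalition, whatever the other agents write.

### 1.2 Model Motivations

Consider clients in one region who send traffic to a service through an overlay network. Routes have few hops, but there are many links. Some clients may be run by an operator who wants to attract or divert traffic, and who can also change link delays.

A second example is a community that assembles bundles of products subject to compatibility constraints, where some reviewers work for the sellers. In both examples there may be as many users as items, but far fewer users than combinations of items.

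### 1.3 Main Result

Every coalition member can achieve regret
$$\tilde O\Big(\frac L\alpha\sqrt{\big(1+\tfrac dn\big)T}\Big).$$
The agents use only private randomness and trust no particular agent. The adversary may see the entire past, including the internal states of the honest agents.

In the regime corresponding to that of [1], where $\alpha<1$ is constant and $n\ge d$, our lower bounds show that the minimax regret is $\tilde\Theta(L\sqrt T)$ under both kinds of feedback.

### 1.4 Comparison with Benchmark Systems

**1. No collaboration** - The worst-case regret of a lone agent is of order $\sqrt{LdT}$, up to logarithmic factors, in both models [3, 4]. For constant $\alpha$ and $n\ge d$, we gain a factor of $\sqrt{d/L}$.

**2. Actions treated as arms** - To avoid a polynomial dependence on the number of actions, the algorithm of [1] needs about as many agents as actions. This number can be $(d/L)^L$. Its dependence on the horizon is also no better than $T^{2/3}$. We need only $d$ agents and obtain $\sqrt T$.

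**3. Full information** - A learner who sees all losses has regret $\tilde O(L\sqrt T)$ when item losses lie in $[0,1]$ [20]. We match this with semi-bandit feedback. When path losses lie in $[0,1]$, exponential weights has regret $\tilde O(\sqrt{LT})$. We show that end-to-end feedback with dishonest agents costs a further factor of $\sqrt L$, up to logarithms.

**Organization of the Paper** - Sections 2 and 3 give the model and the algorithm. Section 4 states the theorems and Section 5 outlines the analysis. Sections 6 and 7 discuss related work and open problems. Complete proofs are in the appendices.

## 2 Problem Setting

### 2.1 System Model

**Agents** - There are $n$ agents, $T\ge2$ rounds, and a known family $\mathcal A$ of subsets of $[d]$, each of size at most $L$. A coalition $S\subseteq[n]$ with $|S|\ge\alpha n$ is fixed before the algorithm starts. Its members follow the algorithm but do not know $S$. An adversary controls everyone else.

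**A round** - After one initial exchange of messages, round $t$ proceeds as follows.

1. Each agent writes under its own name on a board that everyone reads. Agents outside $S$ write last.
2. Knowing the whole past, the adversary chooses a joint law for loss vectors $(\ell_{y,t})_{y\in S}$ with a common mean $\ell_t\in\mathbb R^d$.
3. Each $y\in S$ chooses $A_{y,t}\in\mathcal A$ using fresh coins, independent of these loss vectors, and receives feedback.

We write $\ell(a)=\sum_{i\in a}\ell(i)$.

**Semi-bandit feedback** - Here $\mathcal A$ is arbitrary and $\ell_{y,t}\in[0,1]^d$. Agent $y$ sees $\ell_{y,t}(i)$ for each $i\in A_{y,t}$.

**End-to-end feedback** - Here the items are the edges of a directed acyclic multigraph, and $\mathcal A$ is its set of source-to-sink paths. Every vertex lies on such a path. We assume $\ell_{y,t}(a)\in[0,1]$ for all $a\in\mathcal A$. Agent $y$ sees only $\ell_{y,t}(A_{y,t})$.

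### 2.2 Performance Metric

The regret of agent $y\in S$ is
$$\mathrm{Reg}_y=\sum_{t=1}^T\ell_t(A_{y,t})-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a).$$

### 2.3 Model Assumptions

The agents know $n$, $T$, $\alpha$ and a confidence parameter $\delta\in(0,1)$. Honest agents with other tastes count as lying outside $S$. The guarantee therefore applies separately to each honest coalition of size at least $\alpha n$. Missing or malformed messages are replaced by fixed valid defaults.

## 3 Algorithm

### 3.1 Notation

**Parameters** - Set
$$\Lambda=\Big\lceil10\ln\frac{4ndT}{\delta}\Big\rceil,\qquad D=2\Big\lceil\frac{4\Lambda}\alpha\Big\rceil,\qquad B=\Big\lceil\frac{2d\Lambda}{\alpha n}\Big\rceil,\qquad \Delta=\Lambda(D+1)+B,$$
$$m=2L,\qquad \gamma=\sqrt{\frac{\Lambda}{16D\Delta T}},\qquad R=16\Lambda\sqrt{D\Delta\Lambda T}.$$
We use the convention $0/0=0$ and write $|\nu|$ for the total mass of a measure $\nu$.

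**Features** - Under semi-bandit feedback, the *features* are the items. Under end-to-end feedback, they are the edges and the non-sink vertices. The feature set $\mathcal I$ has at most $2d$ elements. We identify an action with the indicator vector of its features, of which there are at most $m$. Let $c$ be the indicator vector of the vertex features, so that $c=0$ under semi-bandit feedback.

For each $x\in\operatorname{conv}\mathcal A$, we fix a distribution $q_x$ on $\mathcal A$ with mean $x$. Under semi-bandit feedback any such distribution will do. For paths, $q_x$ is the law of the walk from the source that leaves vertex $u$ along edge $e$ with probability $x(e)/x(u)$, or along a fixed edge if $x(u)=0$. It has mean $x$ by flow conservation.

Playing an action gives a *signal* in $[0,1]$ for each of its features. Under semi-bandit feedback, the signal is the item's loss. Under end-to-end feedback, the signal of an edge is the observed path loss, and the signal of a vertex is one minus that loss.

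**Penalty rule** - Every probability vector $p$ held by an agent starts uniform. To *penalize* option $u$ at rate $o$, multiply $p(u)$ by
$$\beta(u)=\frac{o\,p(u)}{o\,p(u)+\gamma}\tag{1}$$
and renormalize. To *smooth* $p$, replace it by $(1-1/T)p+(1/T)\,\mathrm{uniform}$.

### 3.2 Algorithm Description

**Initialization** - Each agent posts $D$ *contacts* from $[n]$, $B$ features from $\mathcal I$, and one of $\lceil n/D\rceil$ bins. All are drawn independently and uniformly. The agents in the least popular bin, with ties broken by index, are the *roots*. There are at most $D$ of them. If that bin is empty, the agents play arbitrarily.

These messages define a layered network whose sinks are called *tests*. There is one test for each feature, one for each agent, and a null test $0$. Agent $y$ owns the nodes $(y,1),\dots,(y,\Lambda)$.

- For $k<\Lambda$, the children of $(y,k)$ are the nodes $(y',k+1)$, where $y'$ is $y$ or one of its contacts.
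- The children of $(y,\Lambda)$ are the tests of $y$'s features, the test $y$, and the test $0$.

Each root has a separate *copy* of this network. In each copy, the owner of node $v$ holds a probability vector $p_v$ on the children of $v$. The root also holds a *scale* $\rho\in(0,1]$, initially $1$. Finally, each agent $y$ holds a probability vector $b_y$ on the roots.

All these quantities are posted in every round. From the board, everyone computes the following for the copy of each root $r$.

**Rates** - Consider the random walk from $(r,1)$ that follows the vectors $p_v$. Let $P(v)$ be the probability that it visits node $v$, and $P(j)$ the probability that it ends at test $j$. Let $P_v(j)$ be the probability that a walk started at $v$ ends at $j$. For a node $v$ owned by $y$, set
$$o_v=\frac1{8D\Lambda}\cdot\frac{P(v)}{P(v)+P(y)}.\tag{2}$$
Let $\beta_v(u)$ be given by (1) with $o_v$ and $p_v$.

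**Prices** - Put $w(i)=mP(i)/\rho$ for $i\in\mathcal I$. Let $(x,\lambda)$ be a saddle point, chosen by a fixed rule, of
$$\min_{x\in\operatorname{conv}\mathcal A}\ \max_{\lambda\in[0,1]^{\mathcal I}}\ \langle x-w,\lambda\rangle-\langle x,c\rangle.\tag{3}$$
Set $q=q_x$ and $\kappa(i)=\min\{w(i),x(i)\}/w(i)$.

**Duties** - Introduce a formal action $\bar y$ for each agent $y$, called a *referral* to $y$. Define measures on actions and referrals by the linear system
$$\mu_0=0,\qquad \mu_i=\kappa(i)\,q(\,\cdot\mid i\in a),\qquad \mu_y=\nu_y+|\nu_y|\,\mathbf 1_{\bar y},$$
$$\nu_y=2D\sum_{v\text{ owned by }y}o_v\sum_jP_v(j)\,\mu_j.\tag{4}$$
Here $\mathbf 1_{\bar y}$ is a point mass, and $\mu_i=0$ if $\kappa(i)=0$. The measure $\mu_j$ describes what must be played to run test $j$. The measure $\nu_y$ describes the exploration asked of agent $y$.

**Recommendation** - The copy recommends
$$Q^r=q+\frac1\rho\sum_{y\in[n]}P(y)\big(|\nu_y|\,\mathbf 1_{\bar y}-\nu_y\big).\tag{5}$$
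Proposition 4 shows that, whatever is posted, (4) has a unique solution and $Q^r$ is a probability distribution with mass at least $1/2$ on real actions.

To play a referral $\bar y$, draw $r\sim b_y$ and play a draw from $Q^r$. If that draw is another referral, repeat. This ends almost surely.

**Running a test** - To run test $j$, an agent plays a draw from the sub-probability measure $\mu_j$. With the remaining probability $1-|\mu_j|$, nothing is drawn and it plays its own referral. Let $X$ be its observed total loss divided by $m$. The test returns a score $G\in[-1,1]$:

- For a feature $i$, the score is $\lambda(i)$ minus the signal of $i$. It is $\lambda(i)$ if nothing was drawn.
- For an agent $y$, the score is $X$ if the draw came from the first summand of $\mu_y$, and $-X$ if it came from the second. It is $0$ if nothing was drawn.
- For the null test, the score is $0$.

### 3.3 Algorithm PseudoCode

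**Algorithm 1** (one round at agent $y$; $X$ is its observed loss divided by $m$)

1. Post your vectors, and your scale if you are a root. Compute (2)–(5) for every copy.
2. Make one of the following mutually exclusive moves.
   - **Follow**, with probability $1/2$. Draw $r\sim b_y$ and play a draw from $Q^r$. With probability $X$, penalize $r$ in $b_y$ at rate $1/2$.
   - **Probe $v$**, with probability $o_v$, for each of your nodes $v$ in each copy that you have not left. Simulate a walk $v=u_0,u_1,\dots,u_s=j$ and run test $j$. With probability $\frac{1-G}2\prod_{k=1}^{s-1}\beta_{u_k}(u_{k+1})$, penalize $u_1$ in $p_v$ at rate $o_v$.
   - **Idle**, otherwise. Play $\bar y$.
3. Smooth all your vectors.
4. For each copy $r$ that you have not left, add
$$\hat g^{\,r}(y)=2DX\,\mathbb 1\{\text{you ran a test of copy }r\text{ and something was drawn}\}-2|\nu^r_y|X\,\mathbb 1\{\text{you followed}\}$$
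to an account that starts at $0$. If the account exceeds $(4\Lambda+2)R$, **leave** copy $r$ permanently. Leaving stops your probes there, but you keep posting.
5. If you are a root, let $v=(y,1)$ in your own copy. Put $\hat\pi=G/o_v$ if you probed $v$, and $\hat\pi=0$ otherwise. When the sum of $\hat\pi$ over the current *phase* reaches $2R$, halve $\rho$ and start a new phase in the next round.

### 3.4 Remarks on the Algorithm

An agent's probe probabilities sum to at most $1/8$, so Step 2 is well defined. Each agent posts $O(D\Delta)$ real numbers per round.

With real arithmetic and linear optimization over $\mathcal A$, a round takes expected polynomial time. Problem (3) is a linear program. System (4) need only be solved for the coefficients of the measures $\mu_i$ and $\mathbf 1_{\bar y}$. On real actions we have $Q^r\le q$, so these can be drawn by rejection sampling.

## 4 Main Result

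**Theorem 1.** Under either kind of feedback, for every coalition $S$ with $|S|\ge\alpha n$ and every adversary, with probability at least $1-\delta$, every $y\in S$ satisfies
$$\mathrm{Reg}_y\le12L(\Lambda+1)R=O\Big(\frac L\alpha\sqrt{\big(1+\tfrac dn\big)T}\;\log^4\frac{ndT}\delta\Big).$$

**Theorem 2.** Fix $n$ and any algorithm, possibly using shared randomness.

(a) Under semi-bandit feedback, on a network of two disjoint paths with $L$ edges each, there is an adversary with $S=[n]$ such that $\mathbb E\,\mathrm{Reg}_y\ge L\sqrt{T/8}$ for every $y$.

(b) Let $L\ge2$, $T\ge L^2$ and $\alpha<1$. Under end-to-end feedback, there is a network with $d=L^2$ edges and paths of length $L$, a coalition with $|S|\ge\alpha n$, and an adversary such that every $y\in S$ has
$$\mathbb E\,\mathrm{Reg}_y\ge\frac{(1-\alpha)L\sqrt T}{128\,\lceil\log_2(8nT)\rceil^{3/2}}.$$

### 4.1 Discussion

The two theorems match up to logarithmic factors when $\alpha<1$ is constant and $n\ge d$. We do not claim optimality when $\alpha$ tends to zero or when $n$ is much smaller than $d$.

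Theorem 1 bounds each member's regret, so no honest agent is sacrificed to explore for the others. Theorem 2(b) applies even when 99% of the agents are honest. Up to logarithmic factors, a dishonest majority is thus no more harmful than a small constant fraction of dishonest agents.

### 4.2 Algorithm Intuition and Challenges in Analysis

**Agents can only be assigned features.** There are too many actions to distribute among the agents, and a feature of the best action may be useless without the others. We therefore give each feature a price $\lambda(i)$ and use an action distribution that is cheapest at these prices. The owners of a feature check whether it is overpriced. The layered network finds a feature that is, and no node ever compares more than its own children.

**Testing can be made costly.** To observe a feature, an agent must play a whole action containing it. Dishonest agents can influence the other items in that action. If the tester never stops, it may suffer linear regret. If it stops when the cost is high, the adversary may drive away the few testers of the best action.

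We handle this by making each agent's exploration cost one of the tests. As $P(y)$ grows, (2) reduces the work asked of $y$, and (5) replaces that work in the recommendation by a referral to $y$. Because $\sum_yP(y)\le1$, the total bias caused by these reductions does not grow with the number of nodes. In the copy of an honest root, no honest agent ever needs to leave.

**Two inequalities are needed at once.** Scores must not be too large, since they measure pricing errors and exploration costs. Their sum weighted by $1/\rho$ must not be too negative, since it controls the loss of the recommendation. Halving $\rho$ achieves both.

## 5 Proof Sketch

Let $Y_t(a)=\ell_t(a)/m$. Let $Y_t(\bar y)$ be the expectation of $Y_t$ when the referral $\bar y$ is played, and extend $Y_t$ linearly to measures.

Given the past, the board and $\ell_t$, let $g_t^r(j)$ be the expected score of test $j$ in copy $r$. It is the same whichever member of $S$ runs the test. Let $r^*$ be the first root in $S$, if there is one. Quantities without a superscript refer to its copy. Put
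$$\pi_t=\sum_jP_t(j)g_t(j).$$

We call an execution **Good** if three events occur.

- *Event $\mathcal E_1$* - The root $r^*$ exists. Every feature test, the null test, and the test of every $y\in S$ can be reached from $(r^*,1)$ through nodes owned by $S$. We call these tests *relevant*.
- *Event $\mathcal E_2$* - Inequality (7) of Appendix A holds for every interval and option, for each $b_y$ with $y\in S$ and each $p_v$ owned by $S$ in copy $r^*$.
- *Event $\mathcal E_3$* - Each of the following sums is within $R$ of the sum of its conditional means: $\sum\hat\pi_t$ over any interval; $\sum\hat g_t^{\,r}(y)$ over any initial interval, for $y\in S$ and any $r$; and $\sum_{t\le T}Y_t(A_{y,t})$, for $y\in S$. Estimates count as zero after the agent has left the copy.

**Lemma 3.** The execution is Good with probability at least $1-\delta$.

### 5.1 The Copy of an Honest Root

The prices and referrals give, for every action $a$,
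$$Y_t(Q_t)-Y_t(a)\le-\frac{\pi_t}{\rho_t}+\frac1m\sum_{i\in a}g_t(i).\tag{6}$$
On a Good execution, the total score of the walk is within $R$ of that of every relevant test. The phase rule gives $\sum\pi_t\le4\Lambda R$ and $\sum\pi_t/\rho_t\ge-R$. It follows that all relevant tests have small total score. Hence no member of $S$ leaves, and (6) bounds the regret of the recommendation.

### 5.2 The Individual Agent

The vector $b_y$ competes with the recommendation of $r^*$. The agent's only other cost comes from its duties. Its accounts limit this cost in every copy, whether or not the root is honest.

## 6 Related Work

The closest work is that of Awerbuch and Kleinberg [1]. We take from it the model and the device of choosing through a random walk on posted trust vectors. Awerbuch and Hayes [5] study dynamic regret in a related model. For stochastic rewards, Vial, Shakkottai and Srikant [6] treat multi-armed bandits with malicious agents, and Mitra et al. [7] treat linear bandits with an honest majority. Our proof of Theorem 2(b) is an interactive version of the contamination argument from robust statistics, which also underlies the lower bound in [7].

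Adversarial bandits with only honest agents are studied in [8, 9, 11], and cooperative semi-bandits in [10]. Single-agent routing and combinatorial bandits are treated in [2, 3, 4]. Our edge and vertex signals are those underlying the estimator of Maiti et al. [4]. We know of no earlier bound for adversarial routing with dishonest agents that is polylogarithmic in the network size and uses only as many agents as links.

Several other components have precedents. Sankararaman, Ganesh and Shakkottai [12] give each agent a small share of the arms and pass information through random contacts in logarithmically many steps, for honest agents with stochastic rewards. We elect roots by Feige's lightest-bin rule [13]. The penalty rule is a form of implicit exploration [14] combined with fixed share [15]. The pricing step adapts the constraint-set reduction of Cutkosky and Orabona [16], and (5) is a response in the sense of Blackwell approachability [17]. Earlier gains are used to pay for a change of scale in [18, 19].

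Our contribution is to treat each agent's exploration cost as a test, with the rates (2) and the self-consistent duties (4) that make this possible.

## 7 Conclusion and Open Problems

An unknown honest minority can share the cost of exploring a combinatorial action set. One agent per item suffices to reach the optimal regret, up to logarithmic factors.

Three questions remain. The first is the optimal dependence on $\alpha$. The second is whether the term $L\sqrt{dT/n}$ can be reduced to $\sqrt{LdT/n}$ when $n$ is small. The third is what can be shared among agents with different endpoints, whose action sets overlap only in part.

## References

[1] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. COLT 2005; *J. Comput. Syst. Sci.*, 2008.

[2] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.

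[3] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.

[4] A. Maiti, Z. Fan, K. Jamieson, L. Ratliff and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. COLT 2025.

[5] B. Awerbuch and T. Hayes. Online collaborative filtering with nearly optimal dynamic regret. SPAA 2007.

[6] D. Vial, S. Shakkottai and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812.

[7] A. Mitra, A. Adibi, G. Pappas and H. Hassani. Collaborative linear bandits with adversarial agents: near-optimal regret bounds. NeurIPS 2022.

[8] N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. COLT 2016.

[9] Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS 2019.

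[10] R. Della Vecchia and T. Cesari. An efficient algorithm for cooperative semi-bandits. ALT 2021.

[11] H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. COLT 2026.

[12] A. Sankararaman, A. Ganesh and S. Shakkottai. Social learning in multi agent multi armed bandits. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[13] U. Feige. Noncryptographic selection protocols. FOCS 1999.

[14] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.

[15] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[16] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.

[17] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[18] A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT 2017.

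[19] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal and K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.

[20] W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. COLT 2010.

## Appendix A. Analysis of the Algorithm

Expectations within a round are conditional on the past, the current board, and the adversary's choice of law. The first three propositions concern one round and hold for arbitrary posted values.

**Proposition 4.** System (4) has a unique solution. It is nonnegative, with $|\nu_y|\le1/4$ and $|\mu_j|\le1$. Moreover, $\sum_yP(y)|\nu_y|\le\rho/2$, and $Q^r$ is a probability distribution with mass at most $1/2$ on referrals.

*Proof.* Write $\nu_y=\sum_jE(y,j)\mu_j$, where
$$E(y,j)=\frac1{4\Lambda}\sum_{v\text{ owned by }y}\frac{P(v)}{P(v)+P(y)}P_v(j).$$
Then $\sum_jE(y,j)\le1/4$. The walk visits exactly one node in each layer, so we also have
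$$\sum_yP(y)E(y,j)\le\frac1{4\Lambda}\sum_vP(v)P_v(j)=\frac{P(j)}4.$$

The map $\nu_y\mapsto\mu_y$ at most doubles $\ell_1$ distances. Hence (4) defines a $\frac12$-contraction in the norm $\max_y\|\nu_y\|_1$. It preserves the set of nonnegative families with all $|\nu_y|\le1/4$, on which all $|\mu_j|\le1$. This proves the first two sentences.

For an action $a$, the bound $w(i)\kappa(i)\le x(i)$ gives
$$\sum_{i\in\mathcal I}P(i)\mu_i(a)=\frac\rho m\sum_{i\in a}\frac{w(i)\kappa(i)}{x(i)}q(a)\le\rho\,q(a).$$
Put $N=\sum_yP(y)\nu_y$ and $M=\sum_yP(y)|\nu_y|\mathbf 1_{\bar y}$, so that $|M|=|N|$. As measures,
$$N\le\tfrac14\sum_jP(j)\mu_j\le\tfrac14(\rho q+N+M).$$
Thus $3N\le\rho q+M$. Taking masses gives $|N|\le\rho/2$. Finally, $\rho Q^r=\rho q+M-N$ is nonnegative and has mass $\rho$. Its mass on referrals is at most $|M|\le\rho/2$. ∎

**Proposition 5.** For each $x\in\operatorname{conv}\mathcal A$ there is $z\in[0,1]^{\mathcal I}$ with the following properties.

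(i) If $x(i)>0$ and a member of $S$ plays a draw from $q_x(\cdot\mid i\in a)$, the expected signal of $i$ is $z(i)$.

(ii) For every action $a$, we have $\ell_t(q_x)-\ell_t(a)=\langle x-a,z-c\rangle$.

*Proof.* Under semi-bandit feedback, take $z=\ell_t$.

For paths, let $V(u)$ be the expected loss of the walk from $u$ to the sink. Let $U(u)$ be the expected loss incurred before $u$, given that the walk visits $u$. If $x(u)=0$, let $U(u)$ be the loss of any fixed path from the source to $u$. For an edge $e=(u,u')$ and a non-sink vertex $u$, set
$$z(e)=U(u)+\ell_t(e)+V(u'),\qquad z(u)=1-U(u)-V(u).$$
Both $z(e)$ and $1-z(u)$ are averages of losses of complete paths, so they lie in $[0,1]$. The Markov property gives (i).

Pairing each edge of a path with its tail,
$$\langle a,z-c\rangle=\sum_{e=(u,u')\in a}\big(\ell_t(e)+V(u')-V(u)\big)=\ell_t(a)-V(\text{source}).$$
Averaging this identity over $q_x$ and subtracting gives (ii). ∎

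The expected scores are therefore
$$g(i)=\lambda(i)-\kappa(i)z(i),\qquad g(y)=Y(\nu_y)-|\nu_y|Y(\bar y),\qquad g(0)=0.$$

**Proposition 6.** Inequality (6) holds, and $\pi_t\le\frac32\rho_t$.

*Proof.* At a saddle point of (3), $\langle x-a,\lambda-c\rangle\le0$ for every action $a$. Also $\lambda(i)=1$ if $x(i)>w(i)$, and $\lambda(i)=0$ if $x(i)<w(i)$.

For each feature,
$$x(i)\big(z(i)-\lambda(i)\big)+w(i)g(i)\le0.$$
Indeed, the left side equals $(x(i)-w(i))(z(i)-1)$ if $x(i)>w(i)$, and equals $0$ otherwise. Using Proposition 5 and $\lambda(i)-z(i)\le g(i)$, we obtain
$$m\big(Y(q)-Y(a)\big)\le\langle x-a,z-\lambda\rangle\le-\frac m\rho\sum_{i\in\mathcal I}P(i)g(i)+\sum_{i\in a}g(i).$$
By (5), $Y(Q)=Y(q)-\rho^{-1}\sum_yP(y)g(y)$. Together these give (6).

Since $\lambda(i)>0$ implies $w(i)\le x(i)$,
$$\sum_{i\in\mathcal I}P(i)g(i)\le\frac\rho m\sum_iw(i)\lambda(i)\le\rho.$$
By Proposition 4, $\sum_yP(y)g(y)\le\sum_yP(y)|\nu_y|\le\rho/2$. ∎

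We next analyze the penalty rule.

**Proposition 7.** Let $p_t$ be a vector on $K$ options, updated by the penalty rule and smoothed after each round. Suppose that at most one option is penalized in round $t$, at rate $o_t$. Suppose that option $u$ is penalized with conditional probability $o_tp_t(u)\phi_t(u)$, where $o_t,\phi_t(u)\in[0,1]$ are predictable. Put
$$\bar\phi_t=\sum_up_t(u)\beta_t(u)\phi_t(u).$$
For a fixed option $u^*$ and interval $I\subseteq[T]$, with probability at least $1-4TKe^{-\Lambda}$,
$$\sum_{t\in I}\big(\bar\phi_t-\phi_t(u^*)\big)\le\Lambda/\gamma.\tag{7}$$

*Proof.* Let $p'$ be the vector after the penalty and before smoothing. If $u$ is penalized, then
$$\frac{p(u^*)}{p'(u^*)}=\frac{1-p(u)(1-\beta(u))}{\beta(u)^{\mathbb 1\{u=u^*\}}}\le1-p(u)(1-\beta(u))+\mathbb 1\{u=u^*\}\Big(\frac1{\beta(u)}-1\Big).$$
For $o>0$, (1) gives $op(u)(1-\beta(u))=\gamma\beta(u)$ and $op(u)(1/\beta(u)-1)=\gamma$. Hence
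$$\mathbb E\,\frac{p(u^*)}{p'(u^*)}\le1-\gamma\big(\bar\phi-\phi(u^*)\big)\le e^{-\gamma(\bar\phi-\phi(u^*))}.$$
This also holds when $o=0$, since then $\bar\phi=0$ and $p'=p$.

Let $s$ be the first round of $I$. Since $p_{t+1}\ge(1-1/T)p'_t$, the process
$$\frac{(1-1/T)^{t-s+1}}{p_{t+1}(u^*)}\exp\Big(\gamma\sum_{t'=s}^t\big(\bar\phi_{t'}-\phi_{t'}(u^*)\big)\Big)$$
is a supermartingale. Its initial value is $1/p_s(u^*)\le TK$. The factor before the exponential is at least $1/4$, so Markov's inequality proves the claim. ∎

To apply this to the network, define values from the last layer upwards:
$$f(j)=\frac{1-g(j)}2\quad\text{for tests},\qquad f(v)=\sum_up_v(u)\beta_v(u)f(u)\quad\text{for nodes}.$$
Given that a probe of $v$ first steps to $u$, it penalizes $u$ with probability exactly $f(u)$. This holds whoever owns the later nodes, because the prober simulates them from the board.

Proposition 7 thus applies to each $p_v$ owned by $S$, with $\phi(u)=f(u)$. Until the owner leaves the copy, the rate is $o_v$ and $\bar\phi=f(v)$. Afterwards the rate is $0$. The proposition also applies to $b_y$, with rate $1/2$ and $\phi(r)=Y(Q^r)$. These are the instances of (7) in event $\mathcal E_2$.

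For the rest of this appendix, assume that the execution is Good. Let $\tau$ be the first round at whose end a member of $S$ leaves copy $r^*$. Set $\tau=T$ if none does.

**Proposition 8.** For every relevant test $j$ and every interval $I\subseteq[\tau]$,
$$\sum_{t\in I}\big(g_t(j)-\pi_t\big)\le R.$$

*Proof.* Let $v_1=(r^*,1)$. Add (7) over the $\Lambda$ edges of a path from $v_1$ to $j$ through nodes owned by $S$. This gives
$$\sum_{t\in I}\big(f_t(v_1)-f_t(j)\big)\le\Lambda^2/\gamma=R/4.$$

Now $f(v_1)$ is the expectation, over the walk, of the value of its final test times the product of the factors $\beta$ on its edges. We have $1-\prod\beta\le\sum(1-\beta)$ and $p_v(u)(1-\beta_v(u))\le\gamma/o_v$. Therefore
$$\frac{1-\pi}2-f(v_1)\le\sum_{v:P(v)>0}P(v)\deg(v)\frac\gamma{o_v}\le8D\Lambda\gamma\sum_{v=(y,k)}\deg(v)\big(P(v)+P(y)\big).$$
Within a layer, the numbers $P(v)$ sum to $1$ and the numbers $P(y)$ sum to at most $1$. The largest out-degrees of the layers sum to at most $\Delta$. The right side is thus at most $16D\Lambda\Delta\gamma=R/(4T)$.

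Summing over $I$ and combining the two bounds gives $\frac12\sum_{t\in I}(g_t(j)-\pi_t)\le R/2$. ∎

**Proposition 9.** We have $\sum_{t\le\tau}\pi_t\le4\Lambda R$ and $\sum_{t\le\tau}\pi_t/\rho_t\ge-R$.

*Proof.* Through round $\tau$, the estimate $\hat\pi_t$ has conditional mean $\pi_t$. Since $P(v_1)=1$, we have $|\hat\pi_t|\le16D\Lambda\le R$.

Let phases $0,\dots,J$ be those that meet $[\tau]$, with the last one truncated at $\tau$. Phase $k$ has $\rho=2^{-k}$. Let $\Pi_k$ be the sum of $\pi_t$ over it.

The estimated sum is below $3R$ in every phase, and is at least $2R$ in each phase $k<J$. By $\mathcal E_3$, we get $\Pi_k\le4R$ for all $k$, and $\Pi_k\ge R$ for $k<J$. Proposition 8 for the null test gives $\Pi_J\ge-R$.

For $k<J$, Proposition 6 gives $R\le\frac32\,2^{-k}T$, so $2^k\le T$. There are therefore at most $\log_2T+2\le\Lambda$ phases, which proves the first bound. For the second,
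$$\sum_{k=0}^J2^k\Pi_k\ge(2^J-1)R-2^JR=-R.\qquad∎$$

**Proposition 10.** No member of $S$ leaves copy $r^*$. For every action $a$,
$$\sum_{t=1}^T\big(Y_t(Q_t^{r^*})-Y_t(a)\big)\le(4\Lambda+2)R.$$

*Proof.* By Propositions 8 and 9, every relevant test satisfies
$$\sum_{t\le\tau}g_t(j)\le(4\Lambda+1)R.\tag{8}$$

While $y\in S$ remains in a copy $r$, the draws it plays for tests of that copy have sub-probability law $\nu_y^r/(2D)$, by (4). It follows with probability $1/2$, and its normalized loss then has mean $Y_t(\bar y)$. Hence $\hat g_t^{\,r}(y)$ has conditional mean $g_t^r(y)$.

By (8) and $\mathcal E_3$, each member's account for $r^*$ is at most $(4\Lambda+2)R$ at the end of round $\tau$. So no member leaves in that round. By the definition of $\tau$, none ever leaves and $\tau=T$.

Now sum (6) over $t$, and use (8), Proposition 9, and the fact that $a$ has at most $m$ features. ∎

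**Proof of Theorem 1.** Fix $y\in S$. Whenever $y$ does not play a draw from a test measure, it plays $\bar y$. Its conditional expected normalized loss in round $t$ is therefore
$$Y_t(\bar y)+\frac1{2D}\sum_{r\text{ not yet left}}g_t^r(y).$$

**Term 1: duties.** Fix any root $r$. The account is at most $(4\Lambda+2)R$ before the last round that $y$ spends in copy $r$. That round adds at most $2D\le R$. By $\mathcal E_3$, the sum of $g_t^r(y)$ over the rounds spent in the copy is at most $(4\Lambda+4)R$. There are at most $D$ roots, so all duties together contribute at most $(2\Lambda+2)R$.

**Term 2: choosing a root.** For the vector $b_y$, we have $b_y(r)(1-\beta(r))\le2\gamma$. Thus $\bar\phi_t\ge Y_t(\bar y)-2\gamma D$. By $\mathcal E_2$,
$$\sum_t\big(Y_t(\bar y)-Y_t(Q_t^{r^*})\big)\le\Lambda/\gamma+2\gamma DT\le R.$$

**Term 3: the recommendation.** By Proposition 10, this contributes at most $(4\Lambda+2)R$ against every action.

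Passing from conditional means to the actions actually played costs at most $R$, by $\mathcal E_3$. The total is $(6\Lambda+6)R$. Multiplying by $m=2L$ and applying Lemma 3 gives the stated bound. Its order follows from $R=O\big(\Lambda^3\alpha^{-1}\sqrt{(1+d/n)T}\big)$. ∎

## Appendix B. Probability of the Good Event - Proof of Lemma 3

**Lemma 11.** $\mathbb P(\mathcal E_1^c)\le(n+2d+3n^2)e^{-\Lambda}$.

*Proof.* **Step 1: roots.** If $n\le D$, every agent is a root. Otherwise there are at most $2n/D$ bins, and a given bin contains no member of $S$ with probability at most $e^{-\alpha D/2}\le e^{-\Lambda}$. If every bin contains a member, $r^*$ exists whatever the adversary posts.

**Step 2: features.** A given feature is chosen by no member of $S$ with probability at most $e^{-\alpha nB/(2d)}\le e^{-\Lambda}$.

**Step 3: contacts.** Use only the first $D/2$ contacts of each agent. We claim that every nonempty $U\subseteq S$ with $|U|\le|S|/4$, together with its contacts in $S$, has at least $2|U|$ members.

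If not, some $U'\subseteq S$ of size $2|U|$ contains $U$ and all those contacts. Each contact falls in $S\setminus U'$ with probability at least $\alpha/2$. A union bound over $U$ and $U'$ bounds the failure probability by
$$\sum_{k\ge1}n^{2k}e^{-\alpha Dk/4}\le2n^2e^{-\Lambda}.$$

When the claim holds, every member reaches more than $|S|/4$ members within $\log_2n$ steps. Condition on the first halves of the contact lists. The members reached have at least $n\Lambda$ independent remaining contacts between them, and these miss a given target with probability at most $e^{-\Lambda}$. Except with probability $n^2e^{-\Lambda}$, every member therefore reaches every other within $S$ in at most $\log_2n+1\le\Lambda-1$ steps.

The edges $(y,k)\to(y,k+1)$ extend these paths to the last layer. Together with Step 2, this gives $\mathcal E_1$. ∎

*Proof of Lemma 3.* Condition on an initialization satisfying $\mathcal E_1$, and put $W=ndT/\delta$.

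Event $\mathcal E_2$ concerns at most $n(\Lambda+1)$ vectors, each with at most $4nd$ options, and at most $T^2$ intervals. By Proposition 7, it fails with probability at most $64(\Lambda+1)W^3e^{-\Lambda}$.

Every summand in $\mathcal E_3$ lies in $[-16D\Lambda,16D\Lambda]$. By the Azuma–Hoeffding inequality, each sum deviates by more than $32D\Lambda\sqrt{T\Lambda/2}$ with probability at most $2e^{-\Lambda}$. This deviation is at most $R$, because $R\ge16D\Lambda^2\sqrt T$. There are at most $T^2+n^2T+n\le3W^3$ sums.

Adding the bound of Lemma 11, the total failure probability is at most
$$76(\Lambda+1)W^3e^{-\Lambda}\le76W^3e^{-\Lambda/2}\le76W^3(4W)^{-5}\le\delta.\qquad∎$$

## Appendix C. Proof of Theorem 2

**Part (a).** In each round, a fair coin selects one of the two paths. Its edges have loss $1$ for all agents, and the other edges have loss $0$. Every agent has expected loss $LT/2$. The better path has loss $L(T-|Z|)/2$, where $Z$ is a sum of $T$ independent uniform signs. Khintchine's inequality $\mathbb E|Z|\ge\sqrt{T/2}$ gives the result.

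**Part (b).** The network has $L$ stages in series, each consisting of $L$ parallel edges. Put
$$k=\lceil\log_2(8nT)\rceil,\qquad \xi=\frac{1-\alpha}4,\qquad \varepsilon=\frac{\xi L}{8k^{3/2}\sqrt T}\le\frac12.$$

If $k>L/2$, apply the construction of part (a) to the first stage only, setting one edge against all the others. This gives regret $\sqrt{T/8}$, which exceeds the claimed bound. Assume from now on that $k\le L/2$.

**Step 1: the losses.** Let $\theta$ specify one *good* edge in each stage, chosen independently and uniformly. Independently for each agent and round, select a uniformly random stage. Its good edge has a Bernoulli loss of mean $1/2-\varepsilon$, and its other edges have Bernoulli losses of mean $1/2$. All remaining edges have loss $0$.

A path with $s$ good edges returns a bit of mean $1/2-\varepsilon s/L$. Playing it adds $\varepsilon(1-s/L)\ge0$ to the regret.

**Step 2: a null experiment.** Let all $n$ agents run the algorithm, but feed them independent fair bits. Let $s_{y,t}$ be the number of good edges in $y$'s path in round $t$. Put $\sigma_{y,t}=1$ if its bit is $0$, and $\sigma_{y,t}=-1$ otherwise. The likelihood ratio of true feedback to fair bits is
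$$\Gamma_{y,t}=\prod_{t'\le t}\Big(1+\frac{2\varepsilon s_{y,t'}}L\sigma_{y,t'}\Big).$$
*Halt* the experiment just before the feedback of a round in which some $s_{y,t}>k$, or just after a round in which some $\Gamma_{y,t}>e^{\xi/2}$.

In the null experiment the paths are independent of $\theta$, so each $s_{y,t}$ is $\mathrm{Bin}(L,1/L)$. Hence
$$\mathbb P(s_{y,t}>k)\le\frac1{(k+1)!}\le2^{-k}\le\frac1{8nT}.$$
Up to halting, $\ln\Gamma_{y,t}$ is at most the martingale $\sum_{t'\le t}2\varepsilon s_{y,t'}\sigma_{y,t'}/L$, whose increments are bounded by $\xi/(4\sqrt{kT})$. By the maximal form of Azuma's inequality, this martingale reaches $\xi/2$ with probability at most $e^{-2k}\le1/(8n)$.

The experiment therefore halts with probability at most $1/4$. Up to and including halting, $\Gamma_{y,t}\le e^\xi$, so $(1-\xi)\Gamma_{y,t}<1$.

**Step 3: the adversary.** Put each agent in $S$ independently with probability $1-\xi$, independently of $\theta$. Members of $S$ receive true feedback. An agent $y\notin S$ runs the algorithm on fabricated bits. Until halting, it gives each value of its next bit the probability
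$$\frac12\cdot\frac{1-(1-\xi)\Gamma_{y,t}}{1-(1-\xi)\Gamma_{y,t-1}},$$
where $\Gamma_{y,t}$ is evaluated at that value. These two numbers are positive and sum to one. After halting it uses fair bits.

Given $\theta$ and $S$, the transcript up to halting has likelihood ratio
$$\prod_{y\in S}\Gamma_y\ \prod_{y\notin S}\frac{1-(1-\xi)\Gamma_y}{\xi}$$
with respect to the null experiment, where $\Gamma_y$ denotes the final value. Averaging over $S$ gives
$$\prod_y\big[(1-\xi)\Gamma_y+1-(1-\xi)\Gamma_y\big]=1.$$
So this experiment also halts with probability at most $1/4$. If it does not halt, every path played has at most $k\le L/2$ good edges, and every agent has regret at least $\varepsilon T/2$.

**Step 4: fixing the instance.** By Markov's inequality, $\mathbb P(|S|<\alpha n)\le1/4$. With probability at least $1/2$, we therefore have both $|S|\ge\alpha n$ and no halting. Hence some fixed pair $(\theta,S)$ with $|S|\ge\alpha n$ avoids halting with probability at least $1/2$.

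Regret is nonnegative on this instance, so every $y\in S$ has
$$\mathbb E\,\mathrm{Reg}_y\ge\frac{\varepsilon T}4=\frac{(1-\alpha)L\sqrt T}{128\,k^{3/2}}.\qquad∎$$
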